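\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lmax}{\Lambda^{\max}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{RIS-assisted Cell-Free MIMO with Dynamic Users and Location-Dependent Correlation: Full Stability and the Limits of Polynomial Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconfigurable intelligent surface (RIS) that assists a cell-free MIMO uplink must keep up with users who arrive, send a file and leave. Bou Chaaya, Assaad and Chahed showed that semidefinite relaxation stabilizes a fraction $\pi/4$ of the stability region when all users share one RIS correlation matrix. We keep their rate model, but give each location an arbitrary correlation matrix and an adjustable power. We construct a policy with polynomial work per slot that stabilizes the entire interior of the stability region, possibly with a very large backlog. For fixed $\eps>0$, its backlog is polynomial in the network size and the inverse load margin on three regions: (a) a fraction $1/4-\eps$ of the stability region, for every network; (b) a fraction $1-\eps$ of the region obtained with $1.05$~dB less power, if the number of access points, the number of distinct correlation matrices, or their spectral norm is bounded; (c) a fraction $1-\eps$ of the whole region, if the correlation on a $d$-dimensional surface decays with an exponent $\alpha>d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy can reduce the $1.05$~dB in (b), extend (b) to all networks, or extend (c) to $\alpha<d$.
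\end{abstract}

\section{INTRODUCTION}

Reconfigurable intelligent surfaces (RIS) offer an inexpensive way to carry signals around obstacles. In a cell-free multiple-input multiple-output (MIMO) network, a surface can connect blocked users to many access points (APs), and its phases can be chosen from channel statistics alone \cite{chien}. When users come and go, the first requirement on these phases is that the number of unfinished transfers stay bounded.

This question was raised by Bou Chaaya, Assaad and Chahed \cite{source}. They assume that all locations share one correlation matrix, so that every rate is an increasing function of one quadratic form in the phases. The semidefinite relaxation (SDR) of \cite{szy} then stabilizes a fraction $\pi/4\approx78.5\%$ of the stability region. For a single form, improvements that vanish with the dimension have been studied \cite{bov,fw}, and any constant improvement is NP-hard \cite{brs}. In practice, however, users in different directions see different correlation matrices \cite{demir}. The locations then compete for the surface, and the best phases depend on the queues. On the networking side, max-weight control is throughput optimal \cite{te}. Tassiulas kept this property with little work per slot by random sampling \cite{tass}, while Shah, Tse and Tsitsiklis showed that low complexity and low delay can be incompatible \cite{stt}.

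In this paper, we allow an arbitrary correlation matrix at each location, together with power control. Theorem~\ref{thm:main} raises the stabilized fraction from $\pi/4$ to the whole interior of the region. That step adapts \cite{tass}, and by itself gives no useful delay bound. Our main technical contribution is to obtain a polynomial backlog for an unbounded number of competing locations. We reach a fraction $1/4-\eps$ in every network. We lose only $1.05$~dB of power and a factor $1-\eps$ when one of three network parameters is bounded, and only the factor $1-\eps$ when the correlation decays fast enough. Theorem~\ref{thm:hard} gives converses to the last two statements. Corollary~\ref{cor} specializes the results to the fixed-power model of \cite{source}.

The closest algorithmic work we know is the simultaneous Max-Cut algorithm of Bhangale et al.\ \cite{simcut}, which treats a constant number of objectives. From it and from \cite{rt} we take the plan of removing global correlation before a biased rounding, and of treating easy objectives by a perturbation. We also use an energy increment as in \cite{fk}, Rietz's positivity argument \cite{rietz}, second-order local search as in \cite{mei}, and shifted tilings as in \cite{hm,bbt}. Our converses combine \cite{brs} with the simulation idea of \cite{stt}.

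\section{SYSTEM MODEL}

\subsection{CHANNEL MODEL}

Users at $K$ locations reach $N$ single-antenna APs through an RIS with $M$ elements. Let $\T$ be the unit circle and $\D$ the closed unit disc, and let $\phi\in\T^M$ collect the reflection coefficients. The channel from location $k$ to the RIS is $\mathcal{CN}(0,\overline\alpha_kR_{\mathrm r,k})$, and the channel from the RIS to AP $n$ is $\mathcal{CN}(0,\widetilde\alpha_nR_{\mathrm t})$. Here $\overline\alpha_k,\widetilde\alpha_n>0$, and $R_{\mathrm t},R_{\mathrm r,k}$ are correlation matrices, that is, positive semidefinite with unit diagonal. The cascaded channel has mean power $\overline\alpha_k\widetilde\alpha_n\,\phi^HC_k\phi$, where
\[
C_k=R_{\mathrm t}\odot R_{\mathrm r,k}^{\intercal}
\]
is again a correlation matrix. Let $J$ be the number of distinct $C_k$, and let $\kappa=\max_k\lambda_{\max}(C_k)$. The model of \cite{source} has $J=1$.

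Some results need one of the following hypotheses, in which $c_0$, $d$ and $\alpha$ are constants.
\begin{itemize}
\item[(H1)] $\min\{N,J,\kappa\}\le c_0$.
\item[(H2)] The elements lie at distinct points $q_i\in\mathbb Z^d$, $d\in\{1,2\}$, and $|C_k(i,l)|\le c_0\|q_i-q_l\|_\infty^{-\alpha}$ for all $k$ and $i\ne l$, with $\alpha>d$.
\end{itemize}
For example, (H2) holds if $R_{\mathrm t}$ follows the exponential model of \cite{source} with a fixed coefficient of modulus below one, whatever the matrices $R_{\mathrm r,k}$ are.

\subsection{UPLINK TRANSMISSION}

Location $k$ uses the power $p_kP_k$, where $p_k\in[0,1]$, and the noise power is $\sigma^2$. We call $(\phi,p)$ an \emph{action}. As our rate model we adopt the effective SINR of \cite{source}, including its Gaussian approximation and its convention that interference does not depend on queue occupancy. The covariance of the channel from location $k$ to the APs is now $\overline\alpha_k(\phi^HC_k\phi)\,\mathrm{diag}(\widetilde\alpha_1,\dots,\widetilde\alpha_N)$. Put
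\[
\nu=\frac{(\sum_n\widetilde\alpha_n)^2}{\sum_n\widetilde\alpha_n^2}\in[1,N],\qquad
b_k=\frac{P_k\overline\alpha_k\sum_n\widetilde\alpha_n^2}{\sigma^2\sum_n\widetilde\alpha_n},
\]
and $A_k=b_kC_k$, $\eta_k(\phi)=\phi^HA_k\phi$. With $x_k=p_k\eta_k(\phi)$, the rate of location $k$ is
\begin{equation}\label{eq:rate}
R_k=r_k(x)=\log\Big(1+\frac{\nu x_k}{1+\sum_lx_l}\Big).
\end{equation}
Note that $\sum_kR_k\le\nu$. We will often use $\log(1+tu)\ge t\log(1+u)$ for $t\in[0,1]$ and $u\ge0$.

\subsection{USERS / FLOWS ARRIVAL MODEL}

Let $X_k(t)$ be the number of flows at location $k$. It increases by one at rate $\lambda_k$ and, when positive, decreases by one at rate $R_k$. A policy observes $X(t)$ at each integer $t$ and fixes an action for the slot $[t,t+1)$. Define
\[
\overline X_T=\frac1T\sum_{t<T}\E\|X(t)\|_1 .
\]
As in \cite{source}, the network is \emph{stable} if $\limsup_T\overline X_T<\infty$.

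\begin{definition}
For $\beta\in(0,1]$, $\Lambda(\beta)$ is the set of $\lambda\ge0$ dominated by a convex combination of rate vectors of actions with $p\in[0,\beta]^K$. The stability region is $\Lmax=\Lambda(1)$.
\end{definition}

Outside $\Lmax$, a separating hyperplane shows that a weighted backlog grows linearly under every policy. By \eqref{eq:rate}, $\Lambda(\beta)\supseteq\beta\Lmax$. The set $\Lambda(\pi/4)$ is the stability region after a power reduction of $10\log_{10}(4/\pi)\approx1.05$~dB.

The \emph{size} of a network is $M+N+K$ plus the bit length of its parameters, and $\poly$ denotes a polynomial in the size.

\begin{definition}
A policy has \emph{polynomial backlog} on a region $\mathcal A$, for a class of networks, if $\sup_T\overline X_T$ is bounded by one polynomial in the size and $1/\delta$ whenever $X(0)=0$, $\lambda\ge0$, $\delta>0$ and $\lambda+\delta\one\in\mathcal A$.
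\end{definition}

For our algorithms we count arithmetic operations. As is customary for SDR, we treat convex programs and scalar Gaussian integrals as computable in polynomial time, and do not track rounding errors.

\section{RIS PHASE SHIFTS DESIGN}

Given weights $w\ge0$, which will be the queue lengths, we consider
\[
\textrm{(P1)}\qquad\underset{\phi\in\T^M,\ p\in[0,1]^K}{\textrm{maximize}}\quad w\cdot R(\phi,p).
\]
Let $h_\beta(w)$ be its value when $p\in[0,\beta]^K$. Equivalently, $h_\beta(w)=\max_{\lambda\in\Lambda(\beta)}w\cdot\lambda$.

\begin{proposition}\label{prop}
Fix $\eps\in(0,1/4)$. In randomized polynomial time, one can find an action for which $\E[w\cdot R]$ is at least
\begin{itemize}
\item[(a)] $(1/4-\eps)h_1(w)$, for every network;
\item[(b)] $(1-\eps)h_{\pi/4}(w)$, under (H1);
\item[(c)] $(1-\eps)h_1(w)$, under (H2).
\end{itemize}
The polynomial depends on $\eps$ and on the constants in the hypothesis.
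\end{proposition}

This section proves the proposition. It suffices to lose $O(\eps)$ in place of $\eps$, for small $\eps$. We delete the locations with $w_k=0$ and normalize $\|w\|_\infty=1$. Since $\max_\phi\eta_k\ge\tr A_k=Mb_k$, we have $2^{-\poly}\le h_{\pi/4}(w)\le h_1(w)\le\nu$. To \emph{guess} a quantity means to try all its possible values and keep the best resulting action.

\subsection{POWER CONTROL AND SMALL SURFACES}

Let $V(\eta)=\max_{0\le x\le\eta}w\cdot r(x)$, so that $h_\beta(w)=\max_\phi V(\beta\eta(\phi))$. For $U\ge1$, define
\[
F_U(\eta)=\max_{\substack{0\le x\le\eta\\ 1+\sum_kx_k\le U}}\ \sum_k\omega_k,\qquad
\omega_k=w_k\log\Big(1+\frac{\nu x_k}U\Big).
\]
This is a convex program, and $F_U$ is concave and nondecreasing. If $x$ is feasible in it and $t_k\in[0,1]$, then \eqref{eq:rate} gives
\begin{equation}\label{eq:thin}
t_kx_k\le\eta_k'\ \text{ for all }k\quad\Longrightarrow\quad V(\eta')\ge\sum_kt_k\omega_k .
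\end{equation}
In particular, $V(t\eta)\ge tV(\eta)$ for $t\in[0,1]$.

Let $U$ range over the polynomially many powers of $1+\eps$ in $[1,(1+\eps)(1+M^2\sum_kb_k)]$. Rounding $1+\sum_kx_k$ up to this grid shows that
\begin{equation}\label{eq:grid}
\max_UF_U(\eta)\le V(\eta)\le(1+\eps)\max_UF_U(\eta)
\end{equation}
whenever $\eta_k\le M^2b_k$ for all $k$. Nearly optimal powers can thus be computed from the phases, and we only need to make $V(\eta(\phi))$ large.

In (b) and (c) we may assume that $M$ exceeds any given constant. Indeed, for a fixed number of real variables, a point in every realizable sign pattern of a list of quadratic polynomials can be computed in polynomial time \cite[Ch.~13]{bpr}. Silencing the locations whose $\eta_k$ is below a threshold $2^{-\poly}$ costs at most $\eps h_1(w)$. Apply the cited algorithm to $|\phi_i|^2-1$ and $\eta_k(\phi)-(1+\eps)^l$, for all powers between this threshold and $M^2b_k$. The point with the same signs as an optimal $\phi$ has $V\ge(1-O(\eps))h_1(w)$.

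\subsection{ARBITRARY NETWORKS}

We prove (a). For a matrix $\Phi$, write $\eta_k(\Phi)=\tr(A_k\Phi)$. Maximize $F_U(\eta(\Phi))$ over $U$ and over correlation matrices $\Phi$. Then replace the optimal $\Phi$ and $x$ by $(1-\eps)\Phi+\eps I$ and $(1-\eps)x$. By \eqref{eq:grid}, $\Omega=\sum_k\omega_k\ge(1-2\eps)h_1(w)$. The matrices $B_k=A_k/\eta_k(\Phi)$ satisfy $\tr(B_k\Phi)=1$, and their entries have modulus at most $1/(\eps M)$. For $\phi_i=e^{\mathrm j\theta_i}$, set
\[
y_k=\phi^HB_k\phi,\qquad\Psi(\theta)=\sum_k\frac{\omega_k}\Omega\log(1+y_k).
\]

\begin{lemma}\label{lem:hess}
At every $\theta$,
\[
\lambda_{\max}(\nabla^2\Psi)\ge\frac1M\Big(1-4\sum_k\frac{\omega_k}\Omega\frac{y_k}{1+y_k}\Big).
\]
\end{lemma}

\begin{proof}
Let $g\sim\mathcal{CN}(0,\Phi)$ and $v_i=\sqrt2\,\mathrm{Im}(\bar\phi_ig_i)$, so that $\E v_i^2=1$. Along $\theta+tv$, the velocity of $\phi$ is $u=(g-g')/\sqrt2$, where $g_i'=\phi_i^2\bar g_i$. By circular symmetry, $\E[gg'^H]=0$.

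Fix $k$, drop it from the notation, and let $a^2=\E[g'^HBg']$. Write $y(t)=y+ty_1+t^2y_2+O(t^3)$. Then
\[
y_1=2\,\mathrm{Re}\,\phi^HBu,\qquad y_2=u^HBu-\mathrm{Re}\,\phi^HB\,\mathrm{diag}(v_i^2)\,\phi .
\]
Hence $\E y_2=(1+a^2)/2-y$. The variables $\phi^HBg$ and $\phi^HBg'$ are circular, with variances at most $y$ and $a^2y$ by Cauchy--Schwarz. Hence $\E y_1^2\le y(1+a)^2$. The mean coefficient of $t^2$ in $\log(1+y(t))$ is therefore
\begin{align*}
\frac{\E y_2}{1+y}-\frac{\E y_1^2}{2(1+y)^2}&\ge\frac{1+a^2-2ay}{2(1+y)^2}-\frac y{1+y}\\
&\ge\frac12-\frac{2y}{1+y},
\end{align*}
where we used $a^2-2ay\ge-y^2$. Average over $k$ and use $\E\|v\|^2=M$.
\end{proof}

Put $t_k=y_k/(1+y_k)$. While $\sum_kt_k\omega_k<(1/4-\eps)\Omega$, the Hessian has an eigenvalue of at least $4\eps/M$. Third derivatives of $\Psi$ along unit vectors are $O((M/\eps)^3)$. A short step along the eigenvector, with the sign that makes the linear term nonnegative, thus increases $\Psi$ by an inverse polynomial in $M/\eps$. As $0\le\Psi\le\log(1+M/\eps)$, the search stops in polynomial time. Since $t_kx_k\le y_k\eta_k(\Phi)=\eta_k(\phi)$, \eqref{eq:thin} gives $V(\eta(\phi))\ge(1/4-\eps)\Omega$. This proves (a).

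\subsection{NETWORKS WITH A BOUNDED PARAMETER}

Gaussian randomization preserves $\pi/4$ of each form only on average, which is not enough for the concave rates \eqref{eq:rate}. We need a rounding that is also concentrated, for a whole family of forms.

\begin{lemma}\label{lem:round}
Let $\eps,\zeta\in(0,1/2)$ and $M\ge(12/\zeta)^4$. Let $D\succ0$ be diagonal with $\tr D=1$. Let $\mathcal C$ be a compact set, given by convex constraints, of positive semidefinite matrices with diagonal entries at most one. Suppose that $z^*z^{*H}\in\mathcal C$ for some unknown $z^*\in\D^M$. By solving a number of convex programs that depends only on $\eps$ and $\zeta$, one can find $\Phi\in\mathcal C$ and sample $\phi\in\T^M$ such that
\[
\E\Big[\Big((1-\eps)^2\frac\pi4\tr(B\Phi)+\eps\tr B-\phi^HB\phi\Big)_+\Big]\le\zeta
\]
for every $B$ with constant diagonal and $0\preceq B\preceq D$.
\end{lemma}

\begin{proof}
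\emph{Step 1: a solution with small covariance.} Let $\chi=\eps\zeta^2/16$. Consider the convex set of pairs $(\mu,\Phi)$ with $\Phi\in\mathcal C$ and $\Sigma:=\Phi-\mu\mu^H\succeq0$. For $a\in\mathbb C^M$, the matrix
\[
E_a=D^{1/2}\big(\Sigma+(\mu-a)(\mu-a)^H\big)D^{1/2}
\]
is affine in $(\mu,\Phi)$. Starting from $a=0$, minimize $\lambda_{\max}(E_a)$, and stop if the value is at most $\chi$.

Otherwise, the minimax theorem gives $W\succeq0$ with $\tr W=1$ and $\tr(WE_a)>\chi$ for all pairs. Taking the pair $(z^*,z^*z^{*H})$, we get $e^HWe>\chi$ for $e=D^{1/2}(z^*-a)$. If $\|e\|\le1$, the eigenvalues of $W$ that are at most $\chi/2$ contribute at most $\chi/2$. So one of the fewer than $2/\chi$ other unit eigenvectors $u$ in an eigenbasis has $|u^He|^2>\chi/2$. For some $\iota\in\{\pm1,\pm\mathrm j\}$ we then have $\mathrm{Re}(\bar\iota u^He)>\sqrt\chi/2$. Replacing $a$ by $a+\frac12\sqrt\chi\,\iota D^{-1/2}u$ decreases $\|e\|^2$ by more than $\chi/4$.

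Initially $\|e\|\le1$. We try all choices of $(u,\iota)$, up to depth $4/\chi$, and some branch must stop. This gives a pair with $\|D^{1/2}\Sigma D^{1/2}\|\le\chi$.

\emph{Step 2: a scalar map.} Let $g\sim\mathcal{CN}(0,1)$ and $c=\E|g|=\sqrt\pi/2$. We claim that, if $s>0$ and $|m|^2+s^2\le1$, there is $\psi:\mathbb C\to\D$ with
\begin{equation}\label{eq:psi}
\E\psi(g)=cm,\qquad\E[\psi(g)\bar g]=cs .
\end{equation}
By rotation, assume $m\ge0$. For $\tau,t\ge0$,
\[
\E e^{-t|\tau+g|^2}=\frac{e^{-t\tau^2/(1+t)}}{1+t}\le\frac1{1+t(1+\tau^2)}=\E e^{-t(1+\tau^2)|g|^2}.
\]
As $\sqrt y$ is a positive mixture of the functions $1-e^{-ty}$, it follows that $\E|\tau+g|\ge c\sqrt{1+\tau^2}$.

Let $f_0=\E\sgn(\tau+g)$ and $f_1=\E[\bar g\sgn(\tau+g)]$, where $\sgn z=z/|z|$. Both are real, and $\tau f_0+f_1=\E|\tau+g|$. So $f_0^2+f_1^2\ge c^2$ by Cauchy--Schwarz. As $\tau$ goes from $0$ to $\infty$, $(f_0,f_1)$ moves continuously from $(0,c)$ to $(1,0)$. At some $\tau$ it is therefore parallel to $(m,s)$. A multiple of $\sgn(\tau+g)$ by a number in $[-1,1]$ then satisfies \eqref{eq:psi}.

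\emph{Step 3: rounding to $\D^M$.} Draw independent $\xi\sim\mathcal{CN}(0,\Sigma)$ and $g'\sim\mathcal{CN}(0,I)$. Let $s_i^2=(1-\eps)\Sigma_{ii}+\eps$, and let $\psi_i$ satisfy \eqref{eq:psi} for $(\sqrt{1-\eps}\,\mu_i,s_i)$. Put
\[
z_i=\E\Big[\psi_i\Big(\frac{\sqrt{1-\eps}\,\xi_i+\sqrt\eps\,g_i'}{s_i}\Big)\,\Big|\,\xi\Big]\in\D .
\]
With $c'=c\sqrt{1-\eps}$, Gaussian regression and \eqref{eq:psi} give $\E z=c'\mu$ and $\E[z\xi^H]=c'\Sigma$. For $y=\mu+\xi$ we get $\E[zy^H]=c'\Phi$ and $\E[yy^H]=\Phi$. Expanding $\E[(z-c'y)(z-c'y)^H]\succeq0$ yields
\[
\E[z^HBz]\ge(1-\eps)\frac\pi4\tr(B\Phi).
\]
Differentiating the density of $g'_i$ shows that $z_i$ is a $\sqrt{2/\eps}$-Lipschitz function of $\xi_i$. On $\D^M$, $z^HBz$ is $2$-Lipschitz for the norm $\|D^{1/2}z\|$. By Step 1, it is thus a $2\sqrt{2\chi/\eps}$-Lipschitz function of $\Sigma$'s underlying standard complex Gaussian vector. The Gaussian Poincar\'e inequality \cite[Ch.~3]{blm} gives $\mathrm{Var}(z^HBz)\le4\chi/\eps=\zeta^2/4$.

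\emph{Step 4: rounding to $\T^M$.} Given $z$, draw independent $\phi_i\in\T$ with means $\sqrt{1-\eps}\,z_i$. Then
\[
\E[\phi^HB\phi\mid z]\ge(1-\eps)z^HBz+\eps\tr B .
\]
Changing $\phi_i$ changes $\phi^HB\phi$ by at most $4|(B\phi)_i|+4B_{ii}$. The assumptions on $B$ give $B_{ii}\le1/M$. By Cauchy--Schwarz, $\|B\phi\|_\infty\le M^{-1/2}$ and $\|B\phi\|_1\le1$, so $\|B\phi\|_2^2\le M^{-1/2}$. By the Efron--Stein inequality \cite[Ch.~3]{blm}, the conditional variance is at most $32M^{-1/2}\le\zeta^2/4$. The two standard deviations add up to at most $\zeta$.
\end{proof}

In the rest of this subsection, $\phi^*$ and $x^*\le\frac\pi4\eta(\phi^*)$ attain $h_{\pi/4}(w)$. The sets $\mathcal C$ consist of positive semidefinite matrices with diagonal entries at most one.

\emph{Bounded $\kappa$.} Guess $U$ and a power $H$ of $1+\eps$ such that
\[
F_U\big(\tfrac\pi4\eta(\phi^*)\big)\ge H\ge h_{\pi/4}(w)/(1+\eps)^2 .
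\]
Apply Lemma~\ref{lem:round} with $\mathcal C=\{\Phi:F_U(\frac\pi4\eta(\Phi))\ge H\}$, $D=I/M$ and $\zeta=\eps^2/\kappa$. The matrix $B=C_k/(\kappa M)$ is admissible and has trace $1/\kappa$. By Markov's inequality, each $k$ satisfies $\eta_k(\phi)\ge(1-\eps)^2\frac\pi4\eta_k(\Phi)$ with probability at least $1-\eps$. Now \eqref{eq:thin} gives $\E V(\eta(\phi))\ge(1-\eps)^3H$.

\emph{Groups of locations.} For the other two cases, suppose the locations are partitioned into $m$ groups, where $m$ is bounded. For each group $G$, let $A_G=\sum_{k\in G}w_kA_k$. We show how to list boundedly many vectors such that, with probability at least $1-\eps$, one of them satisfies
\begin{equation}\label{eq:groups}
\phi^HA_G\phi\ge\vartheta\,\frac\pi4\,\phi^{*H}A_G\phi^*\quad\text{for all }G,
\end{equation}
where $\vartheta=1-O(\eps)$.

Let $v_G$ be the maximum of $\tr(A_G\Phi)$ over correlation matrices. Duality gives a diagonal $D_G\succeq A_G$ of trace $v_G$. The seminorm $\|z\|_G=(z^HA_Gz/v_G)^{1/2}$ is at most one on $\D^M$. By \cite{szy}, the maximum of $\phi^HA_G\phi$ on $\T^M$ is at least $\frac\pi4v_G$, so some $\phi^G\in\T^M$ has $\|\phi^G\|_G\ge1/2$.

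Let $\Gamma=4m^2/\eps$. One of the $m+1$ intervals $(\Gamma^{-i-1},\Gamma^{-i}]$, $0\le i\le m$, contains none of the numbers $\|\phi^*\|_G$. Call it $(L/\Gamma,L]$, and set
\[
z^*=(1-\eps L)\phi^*+\frac{\eps L}m\sum_Gu_G\phi^G\in\D^M,
\]
with $u_G$ independent and uniform on $[-1,1]$. Given the other variables, the set of $u_G$ for which $\|z^*\|_G\le L/\Gamma$ has diameter at most $4m/(\eps\Gamma)=1/m$. It has probability at most $1/(2m)$, so some outcome has $\|z^*\|_G>L/\Gamma$ for all $G$. If $\|\phi^*\|_G>L/\Gamma$, then $\|\phi^*\|_G>L$, and so $\|z^*-\phi^*\|_G\le2\eps L\le2\eps\|\phi^*\|_G$. For every $G$ we conclude that
\[
\|z^*\|_G\ge(1-2\eps)\|\phi^*\|_G,\qquad\|z^*\|_G^2\ge\ell_0:=\Gamma^{-2m-2}.
\]

Guess numbers $t_G\in[\ell_0,1]$ on a geometric grid, with $t_G\le\|z^*\|_G^2\le(1+\eps)t_G$. Apply Lemma~\ref{lem:round} with
\begin{gather*}
\mathcal C=\{\Phi:\tr(A_G\Phi)\ge t_Gv_G\text{ for all }G\},\\
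D=\frac1m\sum_G\frac{D_G}{v_G},\qquad\zeta=\frac{\eps^2\ell_0}{m^2}.
\end{gather*}
Each $B=A_G/(mv_G)$ is admissible and has $\tr(B\Phi)\ge\ell_0/m$. Its shortfall in the lemma exceeds $\eps\ell_0/m$ with probability at most $\eps/m$. A union bound gives \eqref{eq:groups}.

\emph{Bounded $J$.} Group the locations that have the same $C_k$. Then \eqref{eq:groups} says that $\eta(\phi)\ge\vartheta x^*$, and so $V(\eta(\phi))\ge\vartheta h_{\pi/4}(w)$.

\emph{Bounded $N$.} All $K$ matrices may now be different. However, interference allows only boundedly many locations to operate outside the linear range of the logarithm, and the others can be merged.

\begin{lemma}\label{lem:merge}
Suppose $w_1\ge\dots\ge w_K>0$. The indices can be partitioned into a number of intervals bounded in terms of $\nu$ and $\eps$, the last one possibly empty, with the following property. If $x\ge0$ vanishes on the last interval, and $\sum_{k\in G}w_kx_k=\sum_{k\in G}w_kx_k^*$ on every other interval $G$, then $w\cdot r(x)\ge(1-5\eps)\,w\cdot r(x^*)$.
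\end{lemma}

\begin{proof}
Let $U=1+\sum_kx_k^*$, $Y=w\cdot x^*$ and $\tau=\eps/\nu$. Since $x_k^*\le U$, we have $w\cdot r(x^*)\ge\log(1+\nu)Y/U\ge Y/(2U)$.

The last interval consists of the indices with $w_k\le\tau Y/U$. They contribute at most $\nu\tau Y/U\le2\eps\,w\cdot r(x^*)$ to $w\cdot r(x^*)$. The first interval consists of the indices with $w_k\ge Y/(\tau U)$. The entries of $x$ on it sum to at most $\tau U$.

Cut the remaining indices into $O(\eps^{-1}\log(1/\tau))$ intervals, on each of which the weights differ by a factor of at most $1+\eps$. Refine them by making a singleton of each index at which $\lfloor\sum_{l\le k}x_l^*/(\tau U)\rfloor$ increases. There are at most $1/\tau$ such indices. Each middle interval $G$ has $\sum_Gx_k\le(1+\eps)\sum_Gx_k^*$. If it is not a singleton, it also has $\sum_Gx_k^*\le\tau U$.

It follows that $1+\sum_kx_k\le(1+2\eps)U$, and hence
\[
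r_k(x)\ge\frac{\log(1+\nu x_k/U)}{1+2\eps}.
\]
On a singleton, $x_k=x_k^*$. On any other interval $G$ except the last, $\nu x_k/U\le2\eps$, so
\begin{align*}
\sum_Gw_k\log\Big(1+\frac{\nu x_k}U\Big)&\ge(1-\eps)\frac\nu U\sum_Gw_kx_k^*\\
&\ge(1-\eps)\sum_Gw_kr_k(x^*).
\end{align*}
Finally, $(1-\eps)(1-2\eps)/(1+2\eps)\ge1-5\eps$.
\end{proof}

Since $\nu\le N$ is bounded, there are polynomially many partitions to try. For the right one, \eqref{eq:groups} gives $\sum_Gw_k\eta_k(\phi)/\vartheta\ge\sum_Gw_kx_k^*$. Scaling $\eta(\phi)/\vartheta$ down on each interval produces a vector $x$ as in Lemma~\ref{lem:merge}. Thus $V(\eta(\phi))\ge\vartheta(1-5\eps)h_{\pi/4}(w)$. This completes the proof of (b).

\subsection{DECAYING CORRELATION}

We prove (c). Tile $\mathbb Z^d$ by cubes of side $L$. A uniformly random shift of the tiling separates two points with difference $v$ with probability at most $\min\{1,d\|v\|_\infty/L\}$. Since $\alpha>d$, dominated convergence gives a constant $L$ such that
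\[
\sum_{v\in\mathbb Z^d\setminus\{0\}}c_0\|v\|_\infty^{-\alpha}\min\{1,d\|v\|_\infty/L\}\le\eps^2 .
\]
Choose the shift that minimizes the sum of $\|q_i-q_l\|_\infty^{-\alpha}$ over separated pairs. Let $\tilde\eta_k(\phi)$ be the part of $\phi^HA_k\phi$ that comes from pairs within a tile. Then
\begin{equation}\label{eq:tile}
|\tilde\eta_k(\phi)-\eta_k(\phi)|\le\eps^2Mb_k\quad\text{for all }k\text{ and }\phi.
\end{equation}
A tile has at most $s=L^d$ elements, and contributes a number in $[0,s^2b_k]$ to $\tilde\eta_k$. Rounding all phases to roots of unity of order $\lceil2\pi s/\eps^2\rceil$ changes $\tilde\eta_k$ by at most $\eps^2Mb_k$.

Give each tile a probability distribution on its boundedly many quantized patterns. The mean $\bar\eta_k=\E\tilde\eta_k$ is linear in these distributions. Maximize $F_U(\bar\eta)$ over them and over $U$, subject to $\bar\eta_k\ge\eps Mb_k$ for all $k$.

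Let $\phi^*$ now attain $h_1(w)$. Mix its quantized patterns, with weight $1-\eps$, with the uniform distributions. The mixture is feasible, and
\[
\bar\eta_k\ge(1-\eps)\big(\eta_k(\phi^*)-2\eps^2Mb_k\big)+\eps Mb_k\ge(1-\eps)\eta_k(\phi^*).
\]
By \eqref{eq:grid}, the optimal value is at least $(1-2\eps)h_1(w)$.

Sample the tiles independently from the optimal distributions. The variance of $\tilde\eta_k$ is at most $s^2b_k\bar\eta_k$. If $M\ge s^2/\eps^4$, Chebyshev's inequality and \eqref{eq:tile} show that each $k$ has $\eta_k(\phi)\ge(1-2\eps)\bar\eta_k$ with probability at least $1-\eps$. Then \eqref{eq:thin} proves (c), and Proposition~\ref{prop} follows.

\section{STABILITY ANALYSIS OF THE NETWORK}

The policy runs the applicable algorithms of Proposition~\ref{prop} in the background, at one operation per slot each. An algorithm with running-time bound $T_0$ is restarted every $T_0$ slots with the current queue lengths as weights. In slot $t$, the policy uses the action with the largest $X(t)\cdot R$ among:
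\begin{itemize}
\item the action of the previous slot;
\item a fresh uniform sample from $\T^M\times[0,1]^K$;
\item the latest output of each background algorithm.
\end{itemize}
This takes $O(KM^2)$ operations per slot, and does not use $\lambda$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/4)$. For arbitrary correlation matrices, the policy stabilizes every $\lambda\ge0$ such that $\lambda+\delta\one\in\Lmax$ for some $\delta>0$. Moreover, it has polynomial backlog on
\begin{itemize}
\item[(a)] $(1/4-\eps)\Lmax$, for all networks;
\item[(b)] $(1-\eps)\Lambda(\pi/4)\supseteq(1-\eps)\frac\pi4\Lmax$, under (H1);
\item[(c)] $(1-\eps)\Lmax$, under (H2).
\end{itemize}
The polynomial depends on $\eps$ and on the constants in the hypothesis.
\end{theorem}

\begin{proof}
Let $R(t)$ be the rate vector in slot $t$. Both $\|\lambda\|_1$ and $\|R(t)\|_1$ are at most $\nu$, so
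\begin{equation}\label{eq:move}
\E\|X(t+u)-X(t)\|_1\le2\nu u .
\end{equation}
The generator applied to $\frac12\|X\|_2^2$ is at most $X\cdot(\lambda-R)+\nu$. Integrating over each slot, using \eqref{eq:move} and summing, we get
\begin{equation}\label{eq:drift}
\frac1T\sum_{t<T}\E\big[X(t)\cdot(R(t)-\lambda)\big]\le2\nu^2+\frac{\|X(0)\|_2^2}{2T}.
\end{equation}

For the first claim, define
\[
Z_t=\Big(h_1(X(t))-X(t)\cdot R(t)-\frac\delta2\|X(t)\|_1\Big)_+ .
\]
For fixed $R$, this expression is $3\nu$-Lipschitz in $X$ for the $\ell_1$ norm. The previous action is a candidate, so $Z_{t+1}\le Z_t+3\nu\|X(t+1)-X(t)\|_1$.

The rates are uniformly continuous on the compact set of actions. Hence there is $q>0$ such that, for any given action, the fresh sample reproduces all its rates within $\delta/2$ with probability at least $q$. Applied to the optimal action for $X(t+1)$, this event gives $Z_{t+1}=0$. The sample is independent of the past, so
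\[
\E Z_{t+1}\le(1-q)(\E Z_t+6\nu^2),
\]
and $\E Z_t$ is bounded. Since $h_1(X)\ge X\cdot\lambda+\delta\|X\|_1$, we have
\[
X(t)\cdot(R(t)-\lambda)\ge\frac\delta2\|X(t)\|_1-Z_t .
\]
Stability now follows from \eqref{eq:drift}.

For (a)--(c), let $\mathcal A$ be the region and $h(w)=\max_{\lambda'\in\mathcal A}w\cdot\lambda'$. The function $h$ is $\nu$-Lipschitz. Let $X(0)=0$ and $\lambda+\delta\one\in\mathcal A$. At time $t$, the latest output $\hat R$ of the corresponding algorithm was computed from $X(t')$, for a deterministic $t'\ge t-2T_0$. By Proposition~\ref{prop}, $\E[X(t')\cdot\hat R]\ge\E h(X(t'))$. Before the first output, this holds trivially with $t'=0$ and any candidate. Using \eqref{eq:move} twice,
\begin{align*}
\E[X(t)\cdot R(t)]&\ge\E[X(t)\cdot\hat R]\ge\E h(X(t))-8\nu^2T_0\\
&\ge\E[X(t)\cdot\lambda]+\delta\,\E\|X(t)\|_1-8\nu^2T_0 .
\end{align*}
By \eqref{eq:drift}, $\overline X_T\le10\nu^2T_0/\delta$ for every $T$.
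\end{proof}

Power control is not needed in the original model.

\begin{corollary}\label{cor}
Let $J=1$ and freeze $p=\one$, as in \cite{source}. A phase-only policy with $O(KM^2)$ operations per slot stabilizes the whole interior of the stability region of that model. Under (H2), for each fixed $\eps>0$, a single configuration computed in polynomial time stabilizes the interior of a fraction $1-\eps$ of it.
\end{corollary}

\begin{proof}
The first part of the proof of Theorem~\ref{thm:main} applies to the smaller action set. For the second claim, all rates increase with $\eta=\phi^HC_1\phi$, and multiplying $\eta$ by $t\le1$ retains at least a fraction $t$ of each rate. Choose the best quantized pattern in each tile. By \eqref{eq:tile} and the quantization bound, $\eta\ge\eta^{\mathrm{opt}}-3\eps^2M$. Since $\eta^{\mathrm{opt}}\ge\tr C_1=M$, we get $\eta\ge(1-3\eps^2)\eta^{\mathrm{opt}}$. With fixed phases, each location is an M/M/1 queue.
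\end{proof}

We now turn to the converses. A policy is \emph{efficient} if it is a randomized algorithm that takes polynomial time per slot. It may know $\lambda$.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\beta\in(\pi/4,1]$. No efficient policy has polynomial backlog
\begin{itemize}
\item[(i)] on $\beta\Lmax$, for the networks with $K=N=1$ and $\kappa$ at most a suitable constant depending on $\beta$;
\item[(ii)] on $\beta\Lmax$, for the networks with $K=N=1$ that obey the decay bound of (H2) with $c_0=1$ and a fixed $\alpha\in(0,d)$;
\item[(iii)] on $0.95\,\Lambda(\pi/4)$, for all networks.
\end{itemize}
\end{theorem}

As $\Lambda(\beta)\supseteq\beta\Lmax$, part (i) shows that $\pi/4$ is optimal in Theorem~\ref{thm:main}(b), even when $N$, $J$ and $\kappa$ are all bounded.

\begin{proof}
We use the following form of the result of Bri\"et, Regev and Saket \cite[Lemmas 3.2, 3.3 and 4.3]{brs}. For every $\eps'>0$, given an orthogonal projection $P$ on $\mathbb C^m$ with rational real and imaginary parts, it is NP-hard to distinguish between
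\begin{itemize}
\item[(Y)] $P\psi=\psi$ for some $\psi\in\T^m$;
\item[(N)] $z^HPz\le(\pi/4+\eps')m$ for all $z\in\D^m$.
\end{itemize}
Here $P$ projects onto the range of their operator, which is an $L_2$ isometry. The range contains a unimodular vector in their completeness case. In their soundness case, (N) follows from $z^HPz\le\|Pz\|_1$ and their bound on the $L_2\to L_1$ norm. The real analogue is stated in \cite[Theorem 3.1]{bgglt}.

We will build a network, a vector $\lambda$ and a constant $\delta>0$ with two properties. In case (Y), $\lambda+\delta\one$ lies in the region concerned. In case (N), every action has $\sum_kR_k\le\sum_k\lambda_k-\Delta$, for a constant $\Delta>0$.

This suffices. Simulate the policy for $T$ slots from empty queues, and let $B_0$ be its polynomial backlog bound. In case (Y), the empirical average backlog is at most $4B_0$ with probability at least $3/4$. In case (N), the backlog dominates a difference of Poisson processes with drift $\Delta$. For a large polynomial $T$, its empirical average then exceeds $4B_0$ with probability at least $3/4$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

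For an $m\times m$ matrix $0\preceq Q\preceq I$ and an integer $\ell$, let $M=m\ell$. Let $\widehat Q$ be $Q\otimes\one_\ell\one_\ell^\intercal$ with its diagonal raised to one. It is a correlation matrix of norm at most $\ell+1$, and
\begin{equation}\label{eq:blow}
0\le\phi^H\widehat Q\phi-\ell^2z^HQz\le M,
\end{equation}
where $z\in\D^m$ lists the averages of $\phi$ over the $m$ blocks.

\emph{Parts (i) and (ii).} Take $R_{\mathrm r,1}^\intercal=\widehat P$ and $R_{\mathrm t}=(1-\theta)I+\theta\one\one^\intercal$, with $\theta\in(0,1]$. Let $b_1=\rho/(\theta\ell^2m)$. By \eqref{eq:blow},
\[
0\le\eta_1(\phi)/\rho-z^HPz/m\le1/(\theta\ell).
\]
For (i), choose $\theta=1$ and $\ell=\lceil1/\eps'\rceil$. For (ii), place the elements in a cube of side $\lceil M^{1/d}\rceil$ and choose $\theta=1/\lceil M^{\alpha/d}\rceil$, so that the decay bound holds. Since $\alpha<d$, some $\ell$ polynomial in $m$ gives $1/(\theta\ell)\le\eps'$.

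In case (Y), $\beta r_1(\rho)\in\beta\Lmax$. In case (N), every rate is at most $\rho(\pi/4+2\eps')$. As $r_1(\rho)/\rho\to1$ when $\rho\to0$, small constants $\rho$ and $\eps'$ make the first number strictly larger than the second. Choose $\lambda$ and $\lambda+\delta$ strictly between them.

\emph{Part (iii).} Take $K=m$, $\ell=400m$, and $N=10^4m$ identical APs, so that $\nu=N$. Let $R_{\mathrm t}=\one\one^\intercal$ and $R_{\mathrm r,k}^\intercal=\widehat{Q_k}$, where $Q_k=Pe_ke_k^\intercal P$. Let $b_k=4/(N\ell^2)$. By \eqref{eq:blow},
\[
0\le N\eta_k(\phi)-4|(Pz)_k|^2\le0.01 .
\]
In case (Y), powers $p_k\le\pi/4$ achieve $x_k=\pi/N$ for all $k$. Every rate is then $\log(1+\pi/(1+10^{-4}\pi))>1.42$.

In case (N), choose $\eps'$ so that $\pi/4+\eps'\le0.79$. Cauchy--Schwarz gives
\[
\|Pz\|_1=\max_{\psi\in\T^m}|\psi^HPz|\le0.79\,m .
\]
We have $\log(1+u^2)\le0.81u$ for $u\ge0$. Indeed, the difference vanishes at $0$, and is positive at its only interior local minimum, near $u=1.96$. Therefore
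\[
\sum_kR_k\le1.62\|Pz\|_1+0.01m\le1.29\,m .
\]
Take $\lambda_k=1.3$ and $\delta=0.04$, and note that $1.34<0.95\cdot1.42$.
\end{proof}

In summary, retaining the best action found so far gives stability throughout the interior of the region. The probability $q$ may be exponentially small, so this mechanism alone may need a very large backlog. A polynomial backlog comes from the approximate solutions of (P1), and Theorem~\ref{thm:hard} shows that the hardness of (P1) limits every efficient policy.

\section{NUMERICAL RESULTS}

We report no simulations, and only evaluate what a loss of $1.05$~dB means in the model of Corollary~\ref{cor}. Let $\rho=\sum_k\eta_k(\phi^{\mathrm{opt}})$ be the total received signal-to-noise ratio. By \eqref{eq:rate}, scaling all powers by $\pi/4$ multiplies every SINR by
\[
\gamma(\rho)=\frac{\pi(1+\rho)}{4+\pi\rho}>\frac\pi4,
\]
and every rate by at least as much. Rounded down, the values are as follows.
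\begin{center}
\begin{tabular}{c|cccc}
$\rho$ (dB)&$-10$&$0$&$10$&$20$\\\hline
$\gamma(\rho)$&$0.801$&$0.879$&$0.975$&$0.997$
\end{tabular}
\end{center}
For $J=1$, this gain is already implicit in the SDR bound used in \cite{source}. Theorem~\ref{thm:main}(b) extends the same power loss, up to a factor $1-\eps$ in rate, to location-dependent correlation under (H1).

\section{CONCLUSION}

We studied flow-level stability of RIS-assisted cell-free MIMO with location-dependent correlation and power control. One policy with polynomial work per slot stabilizes the whole interior of the stability region. Its backlog is polynomial on a fraction $1/4-\eps$ of the region in general, within $1.05$~dB and a factor $1-\eps$ under (H1), and on a fraction $1-\eps$ under (H2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the $1.05$~dB cannot be reduced and the decay exponent cannot be taken below $d$.

The running times under (H1) and (H2) grow very fast with $1/\eps$ and the constants in the hypotheses, so these results locate complexity thresholds and are not yet practical designs. We have not determined the best fraction for unrestricted networks, which lies between $1/4$ and $\pi/4$ under the same complexity assumption. We also leave open the borderline exponent $\alpha=d$.

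\end{document}
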